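\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hit}{\operatorname{Hit}}
\newcommand{\DQ}{\texttt{DirectionalQuantiles}}
\newcommand{\FindCut}{\texttt{FindCut}}
\newcommand{\Sample}{\texttt{Sample}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Differentially Private Quantiles in All Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the private release of all quantiles, in all directions, of $n$ points in $\R^d$.
This is the problem of releasing synthetic data that is accurate for every halfspace.
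We give an $(\eps,\delta)$-differentially private algorithm, \DQ\ (DQ), whose rank error on every dataset is $\tilde O(d^{3/4}\sqrt{n/\eps})$.
Thus $\tilde O(d^{3/2}/(\alpha^2\eps))$ points suffice for error $\alpha n$.
This is optimal in $d$, $\alpha$ and $\eps$, up to logarithmic factors, whenever $d\ge C\log n$.
For data on a grid of side $N$, the hidden factors depend on $N$ only through $\log\log N$.
The previously published bounds are at least quadratic in $d$ and at least linear in $\log N$.
\end{abstract}

\section{Introduction}

When every individual has $d$ numerical attributes, the quantiles of interest are often those of a weighted score $\langle w,x\rangle$, such as a risk index or a combined grade.
The weights may be chosen long after the data is collected.
A curator would therefore like to publish, once and with \emph{differential privacy} (DP), a summary from which every quantile of every such score can be read.
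Write $\rank_X(w,t)=|\{x\in X:\langle w,x\rangle\le t\}|$.

\begin{definition}[The DP Directional Quantiles Problem]\label{def:problem}
Given a database $X$ of $n$ points in the unit ball of $\R^d$ and a resolution $\psi\ge 3$, privately output a database $\hat X$ such that for all unit vectors $w$ and all $t\in\R$,
\[
\rank_X(w,t-1/\psi)-\Delta\;\le\;\rank_{\hat X}(w,t)\;\le\;\rank_X(w,t+1/\psi)+\Delta .
\]
We call $\Delta$ the \emph{error}.\footnote{If no slab of width $1/\psi$ contains more than $k$ data points, the shifts by $1/\psi$ can be dropped at the price of adding $k$ to $\Delta$. So $\psi$ plays the role of the minimum-gap parameter of \cite{KSS}. For data on a grid the shifts can always be removed (Corollary~\ref{cor:grid}). Some dependence on $\psi$ is necessary already for $d=1$ \cite{BNSV}.}
\end{definition}

For $d=1$, Kaplan, Schnapp and Stemmer \cite{KSS} release all quantiles, and a sanitized dataset, with error polylogarithmic in $n$ and $\psi$.
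Their algorithm repeatedly cuts the line at a privately chosen point.
In high dimension the problem goes back to Blum, Ligett and Roth \cite{BLR}, and its sample complexity has remained open.
On the grid $\{-N,\dots,N\}^d$, their algorithm reaches error $\alpha n$ with $\tilde O(d^2\log N/(\alpha^3\eps))$ points.
Private multiplicative weights \cite{HR,HLM} needs $\tilde O(d^{5/2}\log^{3/2}N/(\alpha^2\eps))$ points.
The known lower bound grows only as $d^{3/2}$, and it already holds for conjunctions of Boolean attributes \cite{BUV}.
We show that this lower bound is the truth: all halfspaces over a very fine grid cost no more than conjunctions over the Boolean cube, up to logarithmic factors.

\subsection{Our Contributions}

Throughout, $\beta$ is the failure probability and
\[
\ell=\ln\frac{nd}{\beta\delta}+\ln\ln\psi .
\]
We present the algorithm \DQ\ (Section~\ref{sec:algo}) and prove that it is $(\eps,\delta)$-DP and has error
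\[
\Delta=O\!\left(\ell\cdot d^{3/4}\sqrt{n/\eps}\;+\;\ell^{8}\cdot d\,n^{1/3}\eps^{-2/3}\right)
\]
on every database (Theorem~\ref{thm:main}).
Up to powers of $\ell$, the first term dominates whenever the bound is below $n$.
Equivalently, error $\alpha n$ is achieved as soon as
\[
n\ \ge\ C\,\frac{d^{3/2}}{\eps}\left(\frac{\ell^2}{\alpha^2}+\frac{\ell^{12}}{\alpha^{3/2}}\right).
\]
On the grid $\{-N,\dots,N\}^d$ the same bound holds for the exact count of every halfspace, with $\ln\ln(3N)$ in place of $\ln\ln\psi$ (Corollary~\ref{cor:grid}).
Section~\ref{sec:lower} shows that error $\tilde\Omega(d^{3/4}\sqrt{n/\eps})$ is necessary for $d^{3/2}/\eps\le n\le 2^{cd}$, already when $N=1$.
The upper bound is our main contribution. The lower bound adapts the method of \cite{BUV}.

\subsubsection{A Technical Overview of Our Construction: Algorithm \DQ}

Private multiplicative weights answers a family $Q$ of queries over a domain $Y$ using about $\sqrt{\log|Y|}\cdot\log|Q|/(\alpha^2\eps)$ points.
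Here $\log|Y|\approx d\log\psi$ and $\log|Q|\approx d^2\log\psi$.
We bring both quantities down to $\tilde O(d)$.

\paragraph{Fewer queries.}
For every \emph{known} distribution $\mu$ there are $2^{\tilde O(d)}$ sets, called containers, such that every halfspace lies in a container of nearly the same $\mu$-measure \cite{BKMS}.
We take $\mu$ to be the current synthetic distribution, which is public.
If the data puts more mass than $\mu$ on a halfspace, then it also does so on the container.
So it is enough to search among containers, recomputed in each round.

\paragraph{A smaller domain.}
As in \cite{KSS}, we publish cuts, and each cut shrinks the region known to contain a point.
Our cuts are hyperplanes, and the region of a point $x$ is the ellipsoid in which the distance to each published cut is about the same as at $x$.
These regions can be resolved finely by a public set of only $(n\log\psi)^{O(d)}$ points.
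Rounding the data to this set is harmless unless some hyperplane passes extremely close to many data points, relative to the sizes of their ellipsoids.
While such a hyperplane exists, we find and publish one.
A determinant argument shows that $\tilde O(d/\alpha)$ cuts halve the logarithm of the achievable closeness, so $O(\log\log\psi)$ phases suffice.

\paragraph{One cut from $\tilde O(d/\alpha)$ points.}
Composition over the cuts costs a factor of about $\sqrt{d/\alpha}$, so each cut must be found from a number of points nearly linear in $d$.
Suppose that each point were labeled by its approximate distance from a good hyperplane $h$.
These labels define an ellipsoid of hyperplanes that contains $h$, and a Gaussian sample from this ellipsoid is almost as good a cut as $h$.
We learn the labels one digit at a time.
The Gaussian sample is private if no point has large leverage on the ellipsoid.
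We enforce this on arbitrary data by reweighting $\tilde O(d)$ of the points, using noisy proximal steps of geometrically decreasing size.
A maximum principle keeps every leverage score small throughout.

\medskip
Three limitations should be noted.
\begin{enumerate}
\item The running time is exponential in $d$. Our results concern accuracy only.
\item We do not obtain the $\log^*\psi$ dependence that is possible on the line.
\item The bound is tight for $d\ge C\log n$. We do not claim that it is tight for smaller $d$, and for $d=1$ it is not.
\end{enumerate}

\subsection{Related Work}

Many quantiles on the line are studied in \cite{BNSV,GJK,KSS,CLNSS,IBKARP}.
Ben-Eliezer, Mikulincer and Zadik \cite{BMZ} estimate directional quantiles under assumptions on the distribution.
Muthukrishnan and Nikolov \cite{MN} give optimal halfspace counting in fixed dimension when the locations are public, with error polynomial in the number of locations.
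Finding a single deep point, or learning a single halfspace, is studied in \cite{BMNS,NTY,KT}.
For learning, Karni and Tsfadia \cite{KT} use $\tilde O(d^{5/2}\log^*N)$ examples at constant accuracy.

Several of our tools come from earlier work.
Containers are due to Braverman, Kol, Moran and Saxena \cite{BKMS}.
Haghtalab, Roughgarden and Shetty \cite{HRS} used brackets and covers with respect to a fixed base measure for online learning and private release on \emph{smooth} data; we assume no smoothness.
Choosing a secret labeling before a private computation is due to Beimel, Nissim and Stemmer \cite{BNS}.
That all leverage scores can be made small by reweighting few rows was shown, without privacy, by Cohen et al.\ \cite{CLMMPS}.
Stable covariance estimation and private Gaussian sampling from $\tilde O(d)$ well-behaved points appear in \cite{BHS,IKM}.
Noisy proximal steps of decreasing size are used for private optimization in \cite{FKT}.
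Our local ellipsoids are the Dikin ellipsoids of interior-point methods, and our determinant argument is a version of the elliptical potential argument from online learning.

\section{Preliminaries}\label{sec:prelims}

A database is a multiset of at most $n$ points, where $n$ is public.
Accuracy is claimed for databases of size exactly $n$.
Two databases are \emph{neighbors} if one is the other plus one point.
We assume $0<\eps\le1$ and $0<\beta,\delta\le1/2$.

\begin{definition}[\cite{DMNS,DKMMN}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{definition}

\begin{lemma}[Composition \cite{DRV}]\label{lem:comp}
The adaptive composition of $k$ algorithms, each $\big(\eps/\sqrt{8k\ln(2/\delta)},\,\delta/(2k)\big)$-DP, is $(\eps,\delta)$-DP.
\end{lemma}

A \emph{$\gamma$-sample} of $X$ contains each point independently with probability $\gamma$.

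\begin{lemma}[Subsampling; see \cite{BBG}]\label{lem:sub}
Running an $(\eps_0,\delta_0)$-DP algorithm on a $\gamma$-sample is $(\gamma(e^{\eps_0}-1),\gamma\delta_0)$-DP, for every $\eps_0>0$.
\end{lemma}

\begin{lemma}[Exponential mechanism \cite{MT}]\label{lem:exp}
Given $m$ candidates and a utility of sensitivity $1$, there is an $(\eps_0,0)$-DP algorithm that with probability $1-\beta_0$ selects a candidate whose utility is within $(2/\eps_0)\ln(m/\beta_0)$ of the maximum.
\end{lemma}

We also use two geometric facts.

\begin{lemma}[Sign patterns \cite{Warren,PR}]\label{lem:signs}
A list of $m$ polynomials of degree at most $2$ in $k$ real variables takes at most $(Cm)^k$ sign vectors in $\{-,0,+\}^m$, where $C$ is an absolute constant.
\end{lemma}

\begin{lemma}[Containers \cite{BKMS}]\label{lem:cont}
Let $\mu$ be a distribution with finite support $Y\subset\R^d$, and let $0<\alpha<1$.
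There is a family $\mathcal C(\mu)$ of $(2d/\alpha)^{O(d)}$ subsets of $Y$ such that for every halfspace $G$, some $S\in\mathcal C(\mu)$ satisfies $G\cap Y\subseteq S$ and $\mu(S\setminus G)\le\alpha$.\footnote{The weighted statement follows from the uniform one. Replace $y$ by $\lceil|Y|\mu(y)\rceil$ sufficiently close copies, take containers with parameter $\alpha/2$, and keep $y$ in a container if all of its copies are in it.}
\end{lemma}

Finally, let $W\subseteq X$, let $U$ be a $\gamma$-sample, and put $a=\gamma|W|$.
By the Chernoff and Bernstein bounds, with probability $1-2e^{-L}$ we have $a-\sqrt{2aL}\le|W\cap U|\le a+\sqrt{2aL}+L$, and hence
\begin{equation}\label{eq:chernoff}
\Big|\sqrt{|W\cap U|}-\sqrt{\gamma|W|}\Big|\le\sqrt{2L}.
\end{equation}

\section{\DQ\ Algorithm}\label{sec:algo}

The algorithm uses a subroutine, \Sample, that privately draws one Gaussian vector.
We construct it in Appendix~\ref{app:sample}.

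\begin{lemma}[Single Gaussian Sample]\label{lem:sample}
Let $K\ge\max\{20,\ln n\}$ be an integer.
There is an algorithm \Sample\ whose input is a multiset of at most $n$ positive semidefinite $D\times D$ matrices $B_i$ with $\tr B_i\le\exp(2^{K-2})$, and which has the following properties.
\begin{enumerate}
\item It computes secret weights $c_i>0$, and outputs one fresh draw from $\mathcal N\big(0,(I+\sum_ic_iB_i)^{-1}\big)$.
\item It is $(1,e^{-K})$-DP with respect to adding or removing a matrix.
\item With probability $1-e^{-K}$, all weights are at most $2$, and all but $O(DK^6)$ are at least $1/2$.
\end{enumerate}
\end{lemma}

\paragraph{Cuts and ellipsoids.}
Let $D=d+1$, $\tilde x=(x,1)$ and $\omega=1/(2\psi)$.
We identify $h\in\R^D$ with the affine function $h(x)=\langle h,\tilde x\rangle$, and set
\[
|h|_x^2=h(x)^2+\omega^2\|h\|^2,\qquad\text{so that}\qquad \omega^2\|h\|^2\le|h|_x^2\le3\|h\|^2 .
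\]
The algorithm maintains a public list $F$ of unit vectors, called \emph{cuts}, which starts with the standard basis of $\R^D$.
For $h\ne0$ define
\[
H_x=\sum_{f\in F}\frac{ff^\top}{|f|_x^2},\qquad
\rho_x(h)=\frac{h^\top H_x^{-1}h}{|h|_x^2},\qquad
\Hit_F(h,\Lambda)=|\{x\in X:\rho_x(h)\ge\Lambda\}|.
\]
Thus $\rho_x(h)$ is large when $h$ is much smaller at $x$ than its variation over the ellipsoid of $x$.
It depends only on $x$, $h$ and $F$, it is invariant under scaling $h$, and it can only decrease when $F$ grows.
Since $H_x\succeq I/3$, we always have $\rho_x(h)\le3/\omega^2$.

Fix $F$ and $\Lambda$.
For nonzero $h,g$ and $\sigma>0$, call $x$ \emph{$(h,g,\sigma)$-active} if
\[
\rho_x(h)\ge\Lambda\qquad\text{and}\qquad e^{-\sigma}|g|_x^2\le|h|_x^2\le e^{\sigma}|g|_x^2 .
\]
The \emph{label} that $h$ gives to $x$ is $\bot$ if $x$ is not active.
Otherwise it is the least $a\in\{-3,\dots,4\}$ with $|h|_x^2\le e^{a\sigma/4}|g|_x^2$.

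\paragraph{Parameters.}
Fix a large absolute constant $C_0$, and then a large absolute constant $C_1$. Let
\begin{gather*}
K=\lceil C_0\ell\rceil,\qquad J=\lceil\log_2\ln(3/\omega^2)\rceil,\qquad \Lambda_j=\exp(6K2^{J-j}),\\
\Gamma=C_1K^8Dn^{1/3}\eps^{-2/3},\qquad \alpha=\frac{C_1Kd^{3/4}}{\sqrt{\eps n}},\qquad
T=\Big\lfloor\frac{12DnJ}{\Gamma}\Big\rfloor+1,\qquad
\gamma=\frac{\eps}{108\sqrt{8J^2T\ln(4/\delta)}}.
\end{gather*}
If $\Gamma>n$ or $\alpha\ge1$, our error bound is trivial and we output $n$ copies of the origin.
Otherwise $J\le K/2$ and
\begin{equation}\label{eq:rounds}
J^2T\le 13DnJ^3/\Gamma\le n .
\end{equation}
In the lemmas below, constants hidden by $O(\cdot)$ do not depend on $C_1$.

\begin{algorithm}[H]
\caption{\DQ\ (DQ)}
\textbf{Input:} Database $X$ in the unit ball of $\R^d$.
\begin{enumerate}
\item Let $F$ be the standard basis of $\R^D$. For $j=1,\dots,J$ (\emph{phase} $j$), repeat $T$ times: append $\FindCut(X,F,\Lambda_j)$ to $F$.
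\item Let $\kappa=(8|F|\Lambda_J)^{-1/2}$. Partition the unit ball into cells according to the integers $\lfloor\kappa^{-1}\operatorname{arsinh}(f(x)/\omega)\rfloor$, $f\in F$. Let $Y$ contain one fixed point of each nonempty cell, let $\pi$ map each cell to its point, and let $Z=\pi(X)$.
\item Let $\mu_1$ be uniform on $Y$, and let $R=\lceil\alpha^{-2}\ln|Y|\rceil$. For $r=1,\dots,R$:
\begin{enumerate}
\item Select $S_r\in\mathcal C(\mu_r)$ by the exponential mechanism, with utility $|Z\cap S|-n\mu_r(S)$ and privacy parameter $\eps/(2\sqrt{8R\ln(4/\delta)})$.
\item Let $\mu_{r+1}(y)\propto\mu_r(y)\exp(\alpha\mathbf 1[y\in S_r])$.
\end{enumerate}
\item Let $\bar\mu=\frac1R\sum_{r=1}^R\mu_r$. Return a multiset $\hat X$ of $n$ points of $Y$ that minimizes $\max_G\big||\hat X\cap G|-n\bar\mu(G)\big|$, where $G$ ranges over halfspaces.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\FindCut(X,F,\Lambda)$}
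Let $g$ be a fixed unit vector. For $r=1,\dots,J$ (\emph{round} $r$), with $\sigma=4K2^{J-r}$ and $\lambda=\omega^2e^{-\sigma}/3$:
\begin{enumerate}
\item Draw a fresh $\gamma$-sample $U$ of $X$.
\item Among the distinct labelings of $U$ given by vectors $h\ne0$, choose one with probability proportional to $2^{\text{number of labels other than }\bot}$.
\item For each $x\in U$ with label $a\ne\bot$, let $w_x=e^{a\sigma/4}|g|_x^2$ and $B_x=(\tilde x\tilde x^\top+\omega^2I)/(\lambda w_x)$.
\item Run \Sample\ on these matrices, and replace $g$ by the output, scaled to unit length.
\end{enumerate}
Return $g$.
\end{algorithm}

The input requirement of \Sample\ is met on every database.
Indeed $w_x\ge e^{-\sigma}\omega^2$, $\sigma\le 2K2^J$ and $J\le K/2$, so
$\tr B_x\le9De^{2\sigma}\omega^{-4}\le D\exp((4K+2)2^J)\le\exp(2^{K-2})$.

\subsection{Privacy Analysis}

\begin{lemma}[Differential Privacy]\label{lem:privacy}
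The DQ algorithm is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Consider Steps 2--4 of one round of \FindCut, with $F$ and $g$ fixed, on samples $U$ and $U'=U\cup\{x\}$.
Let $P$ and $P'$ be the distributions of the new vector $g$.
Every labeling of $U'$ restricts to a labeling of $U$.
Every labeling of $U$ has at least one extension to $U'$, and its extensions have total weight between $1$ and $1+8\cdot2=17$ times its own.
In particular, the normalizing sum for $U'$ is between $1$ and $17$ times that for $U$.
A labeling and any of its extensions give inputs to \Sample\ that are equal or neighboring.
Summing over labelings and using Lemma~\ref{lem:sample}, for every event $E$,
\[
P'(E)\le17\big(eP(E)+e^{-K}\big)\qquad\text{and}\qquad P(E)\le17\big(eP'(E)+e^{-K}\big).
\]
So these steps are $(4,17e^{-K})$-DP, and by Lemma~\ref{lem:sub} the round is $(54\gamma,17e^{-K})$-DP.
There are $J^2T\le n$ rounds in total, and only $g$ and $F$ pass from one round to the next.
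Since $17e^{-K}\le\delta/(4n)$, Lemma~\ref{lem:comp} shows that the final list $F$ is $(\eps/2,\delta/2)$-DP.

Given $F$, the map $\pi$ takes neighbors to neighbors.
The family $\mathcal C(\mu_r)$ depends only on $F$ and on earlier selections, and the utility has sensitivity $1$.
So Step 3 of DQ is $(\eps/2,\delta/2)$-DP by Lemma~\ref{lem:comp}.
The privacy parameters of the two stages add, and Step 4 is post-processing.
\end{proof}

\subsection{Utility Analysis}

We first show that \FindCut\ competes with the best hyperplane.

\begin{lemma}[Single Cut Utility]\label{lem:cut}
There is $\nu=O(J\sqrt{DK^6/\gamma})$ such that for all $F$ and $\Lambda$, with probability $1-J\beta/(2n)$, the output $f$ of $\FindCut(X,F,\Lambda)$ satisfies
\[
\sqrt{\Hit_F(f,e^{-3K}\Lambda)}\ \ge\ \max_{h\ne0}\sqrt{\Hit_F(h,\Lambda)}-\nu .
\]
\end{lemma}

\begin{proof}
For $r\le J$, let $m_r$ be the maximum over $h$ of the number of $(h,g,\sigma)$-active points of $X$, with $g$ and $\sigma$ as at the start of round $r$.
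Let $m_{J+1}=\Hit_F(f,e^{-3K}\Lambda)$.
In the first round $e^\sigma\ge3/\omega^2$, so the second condition for being active holds for every unit vector $h$.
Hence $m_1\ge\max_h\Hit_F(h,\Lambda)$.
It suffices to show that in each round, conditioned on the past, with probability $1-\beta/(2n)$,
\begin{equation}\label{eq:round}
\sqrt{\gamma m_{r+1}}\ge\sqrt{\gamma m_r}-O(\sqrt{DK^6}).
\end{equation}

\emph{The sample.}
Consider the following subsets of $X$, as $h$ and $g'$ range over all nonzero vectors: the $(h,g',\sigma)$-active points, the $(h,g',\sigma/2)$-active points, and the points with $\rho_x(g')\ge e^{-3K}\Lambda$.
They are determined by the signs of $O(n)$ quadratic polynomials in $(h,g')$.
By Lemma~\ref{lem:signs} there are $e^{O(DK)}$ of them.
So with probability $1-e^{-K}$, all of them satisfy \eqref{eq:chernoff} with $L=O(DK)$.

\emph{The labeling.}
By the same lemma, $U$ has $e^{O(DK)}$ labelings.
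So with probability $1-e^{-K}$, the number of labels other than $\bot$ in the chosen labeling is within $O(DK)$ of the maximum.
Fix a vector $h$ that gives this labeling, and let $V\subseteq U$ be its active points. Then
\begin{equation}\label{eq:V}
\sqrt{|V|}\ge\sqrt{\gamma m_r}-O(\sqrt{DK}),\qquad\text{and}\qquad
e^{-\sigma/4}w_x\le|h|_x^2\le w_x\quad\text{for }x\in V.
\end{equation}
If $V$ is empty, \eqref{eq:round} follows, so assume that it is not.

\emph{The Gaussian.}
Let $g'$ be the output of \Sample\ divided by $\sqrt\lambda$.
Given the weights, $g'\sim\mathcal N(0,M^{-1})$, where
\[
M=\lambda I+\sum_{x\in V}\frac{c_x}{w_x}\,(\tilde x\tilde x^\top+\omega^2I).
\]
Assume that the weights are as in Lemma~\ref{lem:sample}(3).
Any $x\in V$ gives $\omega^2\|h\|^2\le|h|_x^2\le3e^\sigma$, so $\lambda\|h\|^2\le1$.
Hence $h^\top Mh\le1+2n\le3n$, which implies $M^{-1}\succeq hh^\top/(3n)$.

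Let $Q$ be any fixed positive definite matrix.
By Cauchy--Schwarz, $g'^\top Qg'\ge(h^\top Qg')^2/(h^\top Qh)$.
The variable $h^\top Qg'$ is a centered Gaussian with variance at least $(h^\top Qh)^2/(3n)$.
So $g'^\top Qg'\ge e^{-K}h^\top Qh$, except with probability $\sqrt{3ne^{-K}}$.
Apply this to $Q=\tilde x\tilde x^\top+\omega^2I$ and to $Q=H_x^{-1}$, for every $x\in V$:
\begin{equation}\label{eq:lowerg}
|g'|_x^2\ge e^{-K}|h|_x^2,\qquad g'^\top H_x^{-1}g'\ge e^{-K}\,h^\top H_x^{-1}h .
\end{equation}
In the other direction, $\E[g'^\top Mg']=D$, so $g'^\top Mg'\le e^K/2$ except with probability $2De^{-K}$.
Then every $x\in V$ with $c_x\ge1/2$ satisfies
\begin{equation}\label{eq:upperg}
|g'|_x^2\le e^Kw_x\le e^{K+\sigma/4}|h|_x^2\le e^{\sigma/2}|h|_x^2,
\end{equation}
where we used $\sigma\ge4K$.

By \eqref{eq:lowerg} and \eqref{eq:upperg}, all but $O(DK^6)$ points of $V$ are $(h,g',\sigma/2)$-active.
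In the last round $\sigma=4K$, and these points also satisfy $\rho_x(g')\ge e^{-3K}\rho_x(h)\ge e^{-3K}\Lambda$.
Both properties are preserved when $h$ and $g'$ are divided by $\|g'\|$.
Using \eqref{eq:V}, and then \eqref{eq:chernoff} to pass from $U$ back to $X$, we obtain \eqref{eq:round}.
The total failure probability is $O(n^{3/2}e^{-K/2}+De^{-K})$, which is at most $\beta/(2n)$ for large $C_0$.
\end{proof}

Next we show that after the last phase no hyperplane is close to many points.

\begin{lemma}[All Cuts Utility]\label{lem:allcuts}
With probability $1-\beta/2$, the final list $F$ satisfies $\Hit_F(h,\Lambda_J)\le\Gamma$ for every $h\ne0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rounds}, with probability $1-\beta/2$ the conclusion of Lemma~\ref{lem:cut} holds in all $JT$ calls. Assume this.
Also by \eqref{eq:rounds}, $1/\gamma=O(K^2\sqrt{Dn/\Gamma}/\eps)$. Therefore, for large $C_1$,
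\begin{equation}\label{eq:nu}
16J^2\nu^2=O\!\left(\frac{K^{12}D^{3/2}\sqrt n}{\eps\sqrt\Gamma}\right)=O\big(C_1^{-3/2}\big)\cdot\Gamma\le\Gamma .
\end{equation}
We prove by induction that after phase $j$, $\Hit_F(h,\Lambda_j)\le j\Gamma/J$ for every $h\ne0$.
For $j=0$ this holds because $\Lambda_0>3/\omega^2$.

Suppose that it holds for $j-1$ and fails for $j$.
Since $\rho_x$ only decreases, some $h$ had $\Hit_F(h,\Lambda_j)>j\Gamma/J$ throughout phase $j$.
Note that $e^{-3K}\Lambda_j\ge\Lambda_j^{1/2}$.
By Lemma~\ref{lem:cut} and \eqref{eq:nu}, each cut $f$ of this phase satisfied, just before it was appended,
\[
\Hit_F(f,\Lambda_j^{1/2})\ge\big(\sqrt{j\Gamma/J}-\nu\big)^2\ge j\Gamma/J-2\nu\sqrt\Gamma\ge(j-\tfrac12)\Gamma/J .
\]
Say that $f$ \emph{charges} $x$ if $\rho_x(f)\ge\Lambda_j^{1/2}$ just before $f$ was appended, and $\rho_x(f)<\Lambda_{j-1}=\Lambda_j^2$ with respect to the list at the start of the phase.
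By the induction hypothesis, the second condition fails for at most $(j-1)\Gamma/J$ points.
So each cut charges at least $\Gamma/(2J)$ points.

Fix a point $x$, and let $G_0$ be the matrix $H_x$ at the start of the phase.
Let $f_1,\dots,f_c$ be the cuts that charge $x$, in order.
Put $v_i=f_i/|f_i|_x$ and $G_i=G_{i-1}+v_iv_i^\top$.
Just before $f_i$ was appended we had $H_x\succeq G_{i-1}$, so
\[
\det G_i/\det G_{i-1}=1+v_i^\top G_{i-1}^{-1}v_i\ge\Lambda_j^{1/2}.
\]
On the other hand $v_iv_i^\top\preceq\Lambda_j^2G_0$, so $G_c\preceq(1+T\Lambda_j^2)G_0\preceq\Lambda_j^3G_0$.
Comparing determinants gives $\Lambda_j^{c/2}\le\Lambda_j^{3D}$, that is, $c\le6D$.
Counting all charges gives $T\Gamma/(2J)\le6Dn$, which contradicts the choice of $T$.
\end{proof}

This allows us to round the data to a small public domain.

\begin{lemma}[Rounding]\label{lem:round}
We always have $\ln|Y|=O(dK)$.
If the conclusion of Lemma~\ref{lem:allcuts} holds, then $Z$ has error at most $\Gamma$ in the sense of Definition~\ref{def:problem}.
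\end{lemma}

\begin{proof}
The cell of a point is determined by the signs of $O(|F|\kappa^{-1}\ln\psi)=e^{O(K)}$ affine functions of $d$ variables.
Lemma~\ref{lem:signs} gives the bound on $|Y|$.

Let $y=\pi(x)$ and $f\in F$, and write $f(x)=\omega\sinh a$.
Then $|f|_x=\omega\cosh a$, and $f(y)=\omega\sinh a'$ with $|a'-a|\le\kappa$.
Hence $|f(y)-f(x)|\le\kappa e^\kappa|f|_x\le2\kappa|f|_x$.
Summing the squares over $F$ gives $(\tilde y-\tilde x)^\top H_x(\tilde y-\tilde x)\le4\kappa^2|F|=1/(2\Lambda_J)$.
If $\rho_x(h)<\Lambda_J$, Cauchy--Schwarz now yields
\[
(h(y)-h(x))^2\le\frac{h^\top H_x^{-1}h}{2\Lambda_J}<\frac{h(x)^2+\omega^2\|h\|^2}{2}.
\]
If moreover $|h(x)|\ge\omega\|h\|$, then $h(y)$ has the same sign as $h(x)$.

Take $h=(w,-t)$ with $\|w\|=1$ and $|t|\le1$, so that $\omega\|h\|<1/\psi$.
With at most $\Gamma$ exceptions, the data points at distance at least $1/\psi$ from this hyperplane stay strictly on their side of it.
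This gives both required inequalities.
For $|t|>1$ we have $\rank_Z(w,t)=\rank_X(w,t)$.
\end{proof}

\begin{lemma}[Synthetic Data Utility]\label{lem:mw}
With probability $1-\beta/2$, every halfspace $G$ satisfies $\big||Z\cap G|-n\bar\mu(G)\big|\le4\alpha n$.
\end{lemma}

\begin{proof}
We have $R=O(dK/\alpha^2)$ and $\alpha\ge n^{-1/2}$.
So $\ln|\mathcal C(\mu_r)|+\ln(2R/\beta)=O(dK)$ by Lemma~\ref{lem:cont}.
By Lemma~\ref{lem:exp}, with probability $1-\beta/2$ every selection is optimal up to
\[
O\big(dK\sqrt{RK}/\eps\big)=O\big(d^{3/2}K^2/(\alpha\eps)\big)\le\alpha n ,
\]
where the last step holds for large $C_1$.
Let $\zeta$ be the empirical distribution of $Z$, and let $S\in\mathcal C(\mu_r)$ be a container for $G$. Then
\begin{equation}\label{eq:container}
\zeta(G)-\mu_r(G)\le\zeta(S)-\mu_r(S)+\alpha\le\zeta(S_r)-\mu_r(S_r)+2\alpha .
\end{equation}
The potential $\E_{y\sim\zeta}\ln\mu_r(y)$ starts at $-\ln|Y|$ and is never positive.
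In iteration $r$ it increases by
\[
\alpha\zeta(S_r)-\ln\big(1+(e^\alpha-1)\mu_r(S_r)\big)\ge\alpha\big(\zeta(S_r)-\mu_r(S_r)\big)-\alpha^2 .
\]
So the average of $\zeta(S_r)-\mu_r(S_r)$ over $r$ is at most $\ln|Y|/(\alpha R)+\alpha\le2\alpha$.
Averaging \eqref{eq:container} gives $\zeta(G)-\bar\mu(G)\le4\alpha$.
The same bound for the complement of $G$ gives the other direction.
\end{proof}

\begin{theorem}\label{thm:main}
The DQ algorithm is $(\eps,\delta)$-DP.
Given any database of $n$ points in the unit ball of $\R^d$, with probability $1-\beta$ its output has error
\[
\Delta=O\!\left(\ell\cdot d^{3/4}\sqrt{n/\eps}+\ell^8\cdot d\,n^{1/3}\eps^{-2/3}\right),
\qquad\text{where }\ \ell=\ln\frac{nd}{\beta\delta}+\ln\ln\psi .
\]
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:privacy}.
By uniform convergence for halfspaces \cite{VC}, the minimum in Step 4 is $O(\sqrt{dn\ln(2n)})=O(\alpha n)$.
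By Lemmas~\ref{lem:allcuts}, \ref{lem:round} and~\ref{lem:mw}, the error is $\Gamma+O(\alpha n)$ with probability $1-\beta$.
\end{proof}

\paragraph{Sanitization on a grid.}
Since the dependence on $\psi$ is so mild, we can take $\psi$ exponentially large in $d$.
On a grid this removes the shifts from Definition~\ref{def:problem}, with no assumption on ties or general position.

\begin{corollary}\label{cor:grid}
There is an $(\eps,\delta)$-DP algorithm that, given a database $X$ of $n$ points in $\{-N,\dots,N\}^d$, outputs a database $X^*$ of $n$ points in the same grid such that, with probability $1-\beta$, every halfspace $G$ satisfies
\[
\big||X^*\cap G|-|X\cap G|\big|=O\!\left(\ell\cdot d^{3/4}\sqrt{n/\eps}+\ell^8\cdot d\,n^{1/3}\eps^{-2/3}\right),
\qquad\text{where }\ \ell=\ln\frac{nd}{\beta\delta}+\ln\ln(3N).
\]
\end{corollary}

\begin{proof}
Let $G$ be a halfspace that contains some but not all of the grid.
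Consider the constraints $h(x)\le-1$ for grid points in $G$ and $h(x)\ge1$ for the other grid points.
They are feasible and have full rank, so their polyhedron has a vertex $h_G$.
By Cramer's rule, the entries of $h_G$ are at most $D!\,N^D$ in absolute value.
After scaling the grid into the unit ball by $1/(N\sqrt d)$, the hyperplane of $h_G$ is at distance more than $1/\psi$ from every grid point, for $\psi=3d\cdot D!\,N^{D+1}$.

Run DQ with this $\psi$, for which $\ln\ln\psi=O(\ln(2d)+\ln\ln(3N))$.
With probability $1-\beta$, for every $G$, the number of points of $\hat X$ with $h_G\le0$ is within $\Delta$ of $|X\cap G|$.
Output an $n$-point grid database that minimizes the maximum deviation from these estimates.
Since $X$ is a candidate, the output is within $2\Delta$ of $X$ on every halfspace.
\end{proof}

In particular, a single release gives the Tukey depth of every point of $\R^d$ up to this error.
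If one coordinate is a binary label, it also gives the number of mistakes of every linear classifier, since this number is a sum of two halfspace counts.

\section{A Matching Lower Bound}\label{sec:lower}

We compose a reconstruction attack with a fingerprinting attack, following Bun, Ullman and Vadhan \cite{BUV}.
The fingerprinting calculation is that of \cite{BSU}.
We include a direct proof, which covers all $n$ up to $2^{cd}$.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ such that the following holds.
Let $n\ge\max\{2,d^{3/2}/\eps\}$, $d\ge C\ln n$ and $\delta\le1/n$.
Suppose that an $(\eps,\delta)$-DP algorithm, on every database of $n$ points in $\{-1,0,1\}^d$, estimates all halfspace counts within $\Delta$ with probability $0.99$. Then
\[
\Delta\ge c\,\frac{d^{3/4}\sqrt{n/\eps}}{\ln^{5/4}n}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor d/2\rfloor$, $r=\lceil17\ln n\rceil$, $b=\lfloor k/r\rfloor$, $s=\lfloor\sqrt k/(7\eps)\rfloor$ and $m=\lfloor n/(bs)\rfloor$.
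All are positive when $C$ is large.

\emph{The sites.}
By Hoeffding's inequality there are $v_1,\dots,v_m\in\{\pm1\}^r$ whose normalized Gram matrix $A$ has off-diagonal entries in $[-1/2,1/2]$.
For a standard Gaussian vector $w$,
\[
\E\big[\sgn\langle w,v_a\rangle\,\sgn\langle w,v_{a'}\rangle\big]=\tfrac2\pi\arcsin A_{aa'}=\sum_{j\text{ odd}}\theta_jA_{aa'}^j,\qquad\theta_j=\Theta(j^{-3/2}).
\]
Each entrywise power of $A$ is positive semidefinite.
For the least odd $j\ge\log_2(2n)$, the $j$th power is at least $I/2$, by diagonal dominance.
So for every $e\in\R^m$ there is a $w$, orthogonal to no $v_a$, with
\[
\sum_ae_a\sgn\langle w,v_a\rangle\ge\chi\|e\|_2\ge\chi\|e\|_1/\sqrt m,\qquad\chi=\Omega(\ln^{-3/4}n).
\]
Place a copy of these vectors in each of $b$ disjoint blocks of coordinates.
This gives $bm$ \emph{sites} $z_a\in\{-1,0,1\}^k$.
We can choose $w$ separately in each block, and then replace it by $-w$ if necessary.
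So for every $e\in\R^{bm}$ there is a $w$ with
\begin{equation}\label{eq:disc}
\Big|\sum_{a:\langle w,z_a\rangle>0}e_a\Big|\ge\frac{\chi\|e\|_1}{2\sqrt m}.
\end{equation}

\emph{The database.}
For each site $a$, draw $\mu_a$ uniformly from $[-1,1]^k$.
Add $s$ independent points $(z_a,y)$, where $y\in\{\pm1\}^k$ has independent coordinates and mean $\mu_a$.
Pad to size $n$ with copies of $(0,-\mathbf 1)$, and append a zero coordinate if $d$ is odd.
Let $t_{aj}$ be the number of points at site $a$ with $y_j=1$, and let $\bar y_{aj}=2t_{aj}/s-1$.

\emph{Reconstruction.}
For large $W$, the halfspace $\langle w,z\rangle+W(y_j-1)>0$ contains exactly $\sum_{a:\langle w,z_a\rangle>0}t_{aj}$ points.
For each $j$, choose $\hat t_{\cdot j}\in[0,s]^{bm}$ that agrees with all these estimates within $\Delta$, or choose $0$ if there is none.
When the algorithm succeeds, \eqref{eq:disc} gives $\|\hat t_{\cdot j}-t_{\cdot j}\|_1\le4\Delta\sqrt m/\chi$.
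Put $f_{aj}=2\hat t_{aj}/s-1\in[-1,1]$.
Suppose, for contradiction, that $\Delta\le\chi sb\sqrt m/80$.
Then the average of $\E|f_{aj}-\bar y_{aj}|$ over $a$ and $j$ is at most $0.1+0.02<1/6$.

\emph{Fingerprinting.}
Fix $a$ and $j$, and let $\varphi(\mu)=\E[f_{aj}\mid\mu_{aj}=\mu]$.
Differentiating the product distribution, and then integrating by parts, gives
\[
\E\Big[f_{aj}\sum_{y\text{ at site }a}(y_j-\mu_{aj})\Big]
=\E\big[(1-\mu_{aj}^2)\varphi'(\mu_{aj})\big]
=2\E[\mu_{aj}f_{aj}]\ge\tfrac23-2\E|f_{aj}-\bar y_{aj}| .
\]
Sum over $j$ and average over $a$.
It follows that for one of the $bms$ random points, say $(z_a,y)$, the score $\Sigma=\sum_jf_{aj}(y_j-\mu_{aj})$ has $\E\Sigma\ge k/(3s)$.

Let $\Sigma'$ be the same score when the algorithm is run without this point.
Then $\E\Sigma'=0$ and $\E|\Sigma'|\le\sqrt k$.
Both scores are at most $2k$ in absolute value.
Applying privacy to their positive and negative parts,
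\[
\E\Sigma\le\sinh(\eps)\sqrt k+4k\delta\le2\eps\sqrt k .
\]
Hence $s\ge\sqrt k/(6\eps)$, a contradiction.
So $\Delta>\chi sb\sqrt m/80=\Omega(\chi\sqrt{nbs})$.
The theorem follows because $bs=\Omega(d^{3/2}/(\eps\ln n))$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BBG} B.~Balle, G.~Barthe, M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
\bibitem{BMNS} A.~Beimel, S.~Moran, K.~Nissim, U.~Stemmer. Private center points and learning of halfspaces. COLT 2019.
\bibitem{BNS} A.~Beimel, K.~Nissim, U.~Stemmer. Learning privately with labeled and unlabeled examples. SODA 2015.
\bibitem{BMZ} O.~Ben-Eliezer, D.~Mikulincer, I.~Zadik. Archimedes meets privacy: on privately estimating quantiles in high dimensions under minimal assumptions. NeurIPS 2022.
\bibitem{BLR} A.~Blum, K.~Ligett, A.~Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
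\bibitem{BKMS} M.~Braverman, G.~Kol, S.~Moran, R.~Saxena. Near optimal distributed learning of halfspaces for two parties. COLT 2021. Full version: Convex set disjointness, distributed learning of halfspaces, and LP feasibility.
\bibitem{BHS} G.~Brown, S.~Hopkins, A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, S.~Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
\bibitem{BSU} M.~Bun, T.~Steinke, J.~Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
\bibitem{BUV} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
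\bibitem{CLMMPS} M.~B.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, A.~Sidford. Uniform sampling for matrix approximation. ITCS 2015.
\bibitem{DKMMN} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, M.~Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{DRV} C.~Dwork, G.~Rothblum, S.~Vadhan. Boosting and differential privacy. FOCS 2010.
\bibitem{FKT} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
\bibitem{GJK} J.~Gillenwater, M.~Joseph, A.~Kulesza. Differentially private quantiles. ICML 2021.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden, A.~Shetty. Smoothed analysis of online and differentially private learning. NeurIPS 2020.
\bibitem{HLM} M.~Hardt, K.~Ligett, F.~McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
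\bibitem{HR} M.~Hardt, G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
\bibitem{IBKARP} J.~Imola, F.~Boninsegna, H.~Keller, A.~Aamand, A.~Roy Chowdhury, R.~Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662.
\bibitem{IKM} V.~Iverson, G.~Kamath, A.~Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT 2025.
\bibitem{KSS} H.~Kaplan, S.~Schnapp, U.~Stemmer. Differentially private approximate quantiles. ICML 2022; arXiv:2110.05429.
\bibitem{KT} D.~Karni, E.~Tsfadia. Private component-by-component learning. arXiv:2610.05102.
\bibitem{MT} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{MN} S.~Muthukrishnan, A.~Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
\bibitem{NTY} K.~Nissim, E.~Tsfadia, C.~Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. arXiv:2504.19001.
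\bibitem{PR} R.~Pollack, M.-F.~Roy. On the number of cells defined by a set of polynomials. C.~R.~Acad.\ Sci.\ Paris 316, 1993.
\bibitem{VC} V.~Vapnik, A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab.\ Appl.\ 16, 1971.
\bibitem{Warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. Trans.\ AMS 133, 1968.
\end{thebibliography}

\newpage
\begin{center}{\bf\Large Appendix}\end{center}
\appendix

\section{DP Single Gaussian Sample}\label{app:sample}

Here we prove Lemma~\ref{lem:sample}.
Let the input be $B_1,\dots,B_m$, where $m\le n\le e^K$.
For $u\in\R^m$ define
\[
M(u)=I+\sum_ie^{u_i}B_i,\qquad\tau_i(u)=e^{u_i}\tr\big(M(u)^{-1}B_i\big).
\]
The \emph{leverage scores} $\tau_i(u)$ are nonnegative and sum to at most $D$.
They are the partial derivatives of $\ln\det M(u)$.
This function is convex, because by the Cauchy--Binet formula $\det M(u)$ is a polynomial in the $e^{u_i}$ with nonnegative coefficients.

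Let $p=10^{-6}K^{-5}$, $\eta=1/(24K^{3/2})$ and $s_k=2^{K-k}$.
The algorithm \Sample\ starts from $\bar u^0=0$ and has two steps.
\begin{enumerate}
\item For $k=1,\dots,K$, let $u^k$ be the minimizer over $\{u:u_i\le0\text{ for all }i\}$ of
\[
\Phi_k(u)=\frac1p\ln\det M(u)-\sum_iu_i+\frac{1}{2s_k}\|u-\bar u^{k-1}\|_2^2 ,
\]
and let $\bar u^k=u^k+\xi^k$, where $\xi^k\sim\mathcal N(0,\eta^2s_k^2I)$.
\item Output a draw $g$ from $\mathcal N(0,M(\bar u^K)^{-1})$. The weights are $c_i=\exp(\bar u_i^K)$.
\end{enumerate}
The optimality conditions for $\Phi_k$ read
\begin{equation}\label{eq:kkt}
u_i^k=\min\Big\{0,\ \bar u_i^{k-1}+s_k\big(1-\tau_i(u^k)/p\big)\Big\}.
\end{equation}
Call a noise value $\xi_i^k$ \emph{small} if $|\xi_i^k|\le s_k/(8K)$, which is $3\sqrt K$ standard deviations.
All noise values are small except with probability $2nKe^{-4.5K}\le e^{-3K}$.

\begin{lemma}[Maximum principle]\label{lem:max}
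If $\|\bar u^j-u^j\|_\infty\le s_j/(4K)$ for all $1\le j<k$, then $\tau_i(u^k)\le3p$ for all $i$.
\end{lemma}

\begin{proof}
We show by induction that $\max_i\tau_i(u^k)\le(2+(k-1)/K)\,p$.
If $\tau_i(u^1)>2p$, then \eqref{eq:kkt} gives $u_i^1<-s_1$.
But then $\tau_i(u^1)\le e^{-s_1}\tr B_i\le\exp(-2^{K-2})\le p$, a contradiction.

Now suppose that $\max_i\tau_i(u^{k-1})\le ap$, where $a\ge2$.
Write $s=s_k$, $v=u^k-u^{k-1}$ and $\xi=\bar u^{k-1}-u^{k-1}$, so that $\|\xi\|_\infty\le s/(2K)$.
We claim that $\min_iv_i\ge-s\,(a-1+\frac1{2K})$.
Let $i$ attain the minimum, and assume $v_i<0$.
Then $M(u^k)\succeq e^{v_i}M(u^{k-1})$, so $\tau_i(u^k)\le\tau_i(u^{k-1})\le ap$.
Also $u_i^k<u_i^{k-1}\le0$, so \eqref{eq:kkt} gives $v_i=\xi_i+s(1-\tau_i(u^k)/p)$. The claim follows.

For any index $j$, \eqref{eq:kkt} gives $v_j\le\xi_j+s(1-\tau_j(u^k)/p)$.
Hence $\tau_j(u^k)/p\le1+(\xi_j-v_j)/s\le a+1/K$.
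\end{proof}

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $u$ minimize $\Phi_k$.
Let $(u',u'_0)$ be the minimizer when one more matrix $B_0$ is present, with the same centers $\bar u_i^{k-1}$ for $i=1,\dots,m$.
If all leverage scores at $(u',u_0')$ are at most $3p$, then $\|u'-u\|_2\le6s_k\sqrt p$.
\end{lemma}

\begin{proof}
Let $M=M(u')$, $E=e^{u_0'}B_0$ and $M'=M+E$.
Let $\Phi'$ be the objective of the larger problem with the new coordinate fixed at $u'_0$.
The function $\Phi_k$ is $1/s_k$-strongly convex.
Together with the first-order optimality of $u$ for $\Phi_k$ and of $u'$ for $\Phi'$, this gives
\[
\frac{\|u'-u\|_2^2}{s_k}\le\big\langle\nabla\Phi_k(u')-\nabla\Phi'(u'),\,u'-u\big\rangle=\frac{\langle q,u'-u\rangle}{p},
\qquad q_i=e^{u_i'}\tr\big((M^{-1}-M'^{-1})B_i\big).
\]
Since $\tr(M'^{-1}E)\le3p$, we have $M\succeq(1-3p)M'$, and so $0\preceq M^{-1}-M'^{-1}\preceq4pM'^{-1}$.
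Thus $0\le q_i\le12p^2$. Moreover,
\[
\sum_iq_i\le\tr\big((M^{-1}-M'^{-1})M\big)=\tr(M'^{-1}E)\le3p .
\]
So $\|q\|_2\le6p^{3/2}$, and the lemma follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Property (1) holds by construction.

\emph{Weights.}
Suppose that all noise values are small.
Since $u^K\le0$ and $s_K=1$, every weight is at most $2$.
For each $k$, at most $2D/p$ indices have $\tau_i(u^k)>p/2$.
If an index $i$ never has this property, then \eqref{eq:kkt} and induction give $u_i^k=0$ for all $k$, so $c_i\ge1/2$.
The number of other indices is at most $2DK/p=O(DK^6)$.

\emph{Privacy.}
Compare the runs without and with an additional matrix $B_0$.
Fix small values for the $K$ noise terms of index $0$.
We bound the privacy loss of the entire transcript $(\bar u^1,\dots,\bar u^K,g)$, where the vectors $\bar u^k$ are restricted to the common indices.

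A prefix $\bar u^1,\dots,\bar u^{k-1}$ of the transcript determines the minimizer $u^k$ of the first run.
Together with the fixed noise terms, it also determines the minimizer $(u'^k,u_0'^k)$ of the second run.
Call the prefix \emph{good} if $\|\bar u^j-u'^j\|_\infty\le s_j/(4K)$ for all $j<k$.
For a good prefix, Lemma~\ref{lem:max} applies to the second run, and Lemma~\ref{lem:sens} gives
\[
\|u'^k-u^k\|_2\le6s_k\sqrt p\le s_k/(8K).
\]
By induction, in either run, if all noise values are small then all prefixes are good, including $\bar u^1,\dots,\bar u^K$.
This fails with probability at most $e^{-3K}$.

Given the prefix, $\bar u^k$ is Gaussian with covariance $\eta^2s_k^2I$ and with mean $u^k$ or $u'^k$.
So in either run, the log-likelihood ratio of $(\bar u^1,\dots,\bar u^K)$ in favor of that run is
\[
\sum_k\big(a_k^2/2+a_k\zeta_k\big),\qquad a_k=\frac{\|u'^k-u^k\|_2}{\eta s_k},
\]
where $\zeta_k$ is a standard Gaussian given the prefix.
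For good prefixes $a_k\le6\sqrt p/\eta=0.144/K$.
Stop the sum at the first prefix that is not good.
The stopped sum $\sum_ka_k\zeta_k$ is sub-Gaussian with variance parameter at most $0.021/K$.
So it exceeds $\sqrt{6\cdot0.021}<0.36$ with probability at most $e^{-3K}$.
Hence this part of the privacy loss is at most $1/2$, except with probability $2e^{-3K}$.

Finally, suppose that $\bar u^1,\dots,\bar u^K$ is good.
The two runs draw $g$ with inverse covariances $M$ and $M+E$, where $E=c_0B_0$.
The last noise vector changes each weight by a factor of at most $e^{1/(4K)}$.
So Lemma~\ref{lem:max} gives $\tr((M+E)^{-1}E)\le4p$, and therefore $\tr(M^{-1}E)\le5p$.
Up to sign, the log-ratio of the two densities is
\[
\tfrac12\ln\det(I+M^{-1}E)-\tfrac12\,g^\top Eg .
\]
The first term lies in $[0,5p/2]$.
In either run, $g^\top Eg$ is a nonnegative combination of squared standard Gaussians with total weight at most $5p$.
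By convexity $\E\exp(g^\top Eg/(20p))\le\sqrt2$, so $\Pr[g^\top Eg>1]\le e^{-3K}$.
Outside this event, this part of the privacy loss is also at most $1/2$.

So in each direction the privacy loss is at most $1$, except with probability $3e^{-3K}$.
The noise terms of index $0$ are small except with probability $e^{-3K}$.
Averaging over them shows that \Sample\ is $(1,e^{-K})$-DP.
\end{proof}

\end{document}
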